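# How Many Communication Rounds Does Batch Normalization Cost on Non-IID Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization (BN) biases federated learning (FL) when the clients hold non-i.i.d. data. The exact remedy, FedTAN, synchronizes the BN layers one at a time, so each iteration on a network with $L$ BN layers takes $\Theta(L)$ communication rounds. We prove that in general no algorithm can avoid this factor. Finding an $\varepsilon$-stationary point of an $H$-smooth BN objective with initial gap $\Delta$ takes $\Theta(LH\Delta/\varepsilon^2)$ rounds in the worst case, so FedTAN is minimax optimal. The lower bound allows randomization, unlimited local computation, and messages of any length polynomial in the model size. It comes from a general reduction: BN can turn the objective into a black box that answers one batch of queries every $L$ rounds. The reduction also gives tight bounds for convex and strongly convex objectives. We then determine when the overhead can be reduced. If $\kappa$ measures how far the BN statistics move in one gradient step, the optimal overhead is $\min\{L,\kappa\}$, up to a doubly logarithmic factor and $L$ initial rounds. For $\kappa<L$ it is attained by a new algorithm, FedCAN, which needs only three rounds per step at high accuracy.

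## 1 Introduction

BN [2] normalizes each layer with statistics of the training data. In FL these data are spread over clients, and a client with an atypical dataset computes the wrong statistics. Wang, Shi and Chang [1] showed that both the statistics and the gradients with respect to them are affected, and bounded the resulting bias of FedAvg. Their algorithm FedTAN removes the bias by aggregating both quantities layer by layer. It sends few extra bits, but it needs $3L+1$ rounds per iteration, which is 58 for ResNet-20.

It is plausible that one exact gradient requires about $L$ rounds. Training, however, does not require exact gradients. An algorithm may reuse old statistics, overlap the layers of successive iterations, reparametrize the network, or send far more than a gradient. The question is therefore whether depth must *multiply* the number of rounds of an entire training run. This paper answers that question.

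### 1.1 Related Works

One group of methods changes the model. Hsieh et al. [3] replace BN with group normalization, and FedBN [4] keeps the BN layers private to each client.

A second group keeps a global BN model and avoids layer-wise rounds. FixBN [5] and FedTAN-II [1] freeze the statistics after a warm-up. FBN [6] normalizes with shared running statistics. BN-SCAFFOLD [7] corrects the statistics with control variates, and is analyzed under additional Lipschitz conditions on them. Both [6] and [7] identify the depth-dependent round count as the main drawback of FedTAN. Distributed multi-level compositional methods [8, 9] treat similar nested averages under assumptions on each level. None of these works gives a lower bound that grows with depth.

The closest lower bounds restrict how an algorithm may use its data. Arjevani and Shamir [10] bound the rounds needed to minimize a sum, under a span assumption on the iterates. Woodworth et al. [11] analyze oracles whose delay is part of the model. Here each client knows its whole dataset, and the delay has to be proved.

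Our proofs build on several known ideas. We use pointer chasing [12] and the round-preserving lifting theorem of Chattopadhyay et al. [14], which extends [13]. Lifting was applied to continuous problems in [15, 16]. Our hard objectives adapt the chains of [17, 18, 19], and we analyze batched queries as in [11, 20]. It is known that BN passes information between samples [21]. Newton's method has been used to evaluate sequential networks in parallel [22, 23], and our analysis of it is classical [24].

### 1.2 Contributions

1. **A black-box theorem for BN.** Any finite family of smooth functions that agree outside a ball can be realized exactly as BN objectives, in such a way that $R$ rounds are worth only $\lfloor (R+1)/L\rfloor$ batches of oracle queries (Theorem 1).

2. **Optimality of layer-wise aggregation.** For non-convex, convex and strongly convex objectives, the optimal number of rounds is $\Theta(L)$ times the centralized iteration complexity (Theorem 2). The non-convex bound holds with trainable scale and shift parameters.

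3. **FedCAN and a matching lower bound.** We give an algorithm whose cost per step is governed by the speed of the statistics instead of the depth (Theorem 3). The better of FedCAN and FedTAN is optimal at every speed, up to a doubly logarithmic factor (Theorem 4).

**Synopsis:** Section 2 defines the model and Section 3 states the main lower bounds. Section 4 gives the construction behind them. Section 5 presents FedCAN, and Section 6 concludes. Throughout, $c$ and $C$ denote positive absolute constants.

## 2 Federated Learning with Batch Normalization

### 2.1 Batch Normalization

Client $i\in[N]$ holds a dataset $\mathcal D_i$, which is a fraction $p_i$ of the global dataset $\mathcal D$. A first layer maps a sample to $(Y^1,Z^1)$. The network then computes

$$X^\ell=\mathrm{BN}(Y^\ell),\qquad (Y^{\ell+1},Z^{\ell+1})=G_\ell(X^\ell,Z^\ell,\tilde w^\ell),\qquad \ell\in[L],$$

and applies a loss to the result. Here $Z^\ell$ is a shortcut around the BN layer, as in residual networks. The feature layers and the loss are arbitrary continuously differentiable functions. Each channel is normalized by

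$$X=\gamma\,\frac{Y-\mu}{\sqrt{\sigma^2+\epsilon_0}}+\beta,$$

where $\epsilon_0\in(0,1/2]$. The mean $\mu$ and variance $\sigma^2$ are taken over $\mathcal D$ and over the spatial positions of the channel. As in the theory of [1], we use full batches. The parameter vector $w\in\mathbb R^d$ contains the weights of the feature layers. It also contains the scales $\gamma$ and shifts $\beta$, unless these are *frozen* at 1 and 0.

Let $s\in\mathbb R^m$ list a first and a second moment for every channel. Suppose client $i$ normalizes with $s$. We write $f_i(w,s)$ for its average loss and $h_i(w,s)\in\mathbb R^m$ for the moments it then observes. Put

$$f=\sum_i p_if_i,\qquad h=\sum_i p_ih_i,\qquad J=\partial_s h .$$

The moments of a layer depend only on the statistics of earlier layers. Hence $J$ is strictly triangular, and $s=h(w,s)$ has a unique solution $s^*(w)$. The centralized objective is $F(w)=f(w,s^*(w))$. Its gradient is $g(w,s^*(w))$, where

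$$g(w,s)=\nabla_w f+(\partial_w h)^\top\lambda,\qquad \lambda=(I-J^\top)^{-1}\nabla_s f. \tag{1}$$

The vectors $s^*$ and $\lambda$ correspond to $\mathcal S_{\mathcal D}$ and $\Delta\mathcal S_{\mathcal D}$ in [1].

### 2.2 Federated Learning Protocols

An **$(R,B)$-protocol** has $R$ rounds. In each round every client uploads $B$ bits, and the server then sends replies of unlimited length. At the end the server outputs a model $\hat w$. All parties know the architecture, share random bits, and have unlimited computing power. The server holds no data.

For upper bounds we follow the usual convention of counting the real numbers in a message. FedTAN computes $\nabla F(w)$ in $3L+1$ rounds with $O(d+m)$ numbers per message.

## 3 Is Layer-wise Synchronization Necessary?

### 3.1 BN Turns the Objective into a Black Box

The **$\eta$-local oracle** of $F$ takes a point and returns the restriction of $F$ to the ball of radius $\eta$ around it. In particular, it reveals the value and the gradient. A *batch* is a set of simultaneous queries.

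**Theorem 1.** *Let $\mathcal F$ be a finite family of $C^1$ functions on $\mathbb R^d$ that coincide outside a ball of radius $D_0$. Let $\eta>0$ and $L,R,B\ge1$. There is a network with $L$ BN layers, frozen $\gamma,\beta$, $d$ parameters and*

$$m=\mathrm{poly}\big(L,\ d,\ \log|\mathcal F|,\ \log(2+D_0/\eta),\ \log (2RB)\big)$$

*statistics, and for each $F\in\mathcal F$ there is a random pair of local datasets, such that:*

1. *The centralized objective on this pair is always exactly $F$.*
2. *Every $(R,B)$-protocol can be simulated by a randomized algorithm that makes $O(RB)$ queries to the $\eta$-local oracle in $\lfloor (R+1)/L\rfloor$ batches. For every $F\in\mathcal F$, the two outputs are within total variation distance $0.02$.*

*Proof:* see Appendix A.

### 3.2 The Optimal Number of Rounds

**Assumption 1.** The gradient of $F$ is $H$-Lipschitz, and $F(w_0)-\inf F\le\Delta$ at a known initial point $w_0$.

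**Theorem 2.** *Fix $L,B\ge1$, a row of the table below, and parameters in its range. There is a network with $L$ BN layers, and a family of two-client datasets with objectives as in that row, such that every $(R,B)$-protocol that reaches the goal with probability at least $2/3$ on each dataset needs the stated number of rounds.*

| | Objective | Goal | Range | Rounds |
|---|---|---|---|---|
| (a) | Assumption 1 | $\lVert\nabla F(\hat w)\rVert\le\varepsilon$ | $\varepsilon\le c\sqrt{H\Delta}$ | $\Omega(LH\Delta/\varepsilon^2)$ |
| (b) | $H$-smooth, convex, a minimizer within distance $D$ of $w_0$ | $F(\hat w)-\min F\le\varepsilon$ | $\varepsilon\le cHD^2$ | $\Omega(L\sqrt{HD^2/\varepsilon})$ |
| (c) | Assumption 1, $\nu$-strongly convex | $F(\hat w)-\min F\le\varepsilon$ | $\nu\le cH$, $\varepsilon\le\Delta\nu^2/H^2$ | $\Omega(L\sqrt{H/\nu}\,\log(\Delta/\varepsilon))$ |

*These networks have frozen $\gamma,\beta$. If also $\varepsilon\le cH$, then (a) holds with trainable $\gamma,\beta$. The size $d+m$ is polynomial in $L$, $\log B$ and the ratios in the last column. In (a), the number of samples is polynomial in $L$, $B$ and $H\Delta/\varepsilon^2$.*

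*Proof:* see Appendix B.

The theorem has the following consequences.

- **All three bounds are tight.** FedTAN with one local step is centralized gradient descent. With step size $1/H$ it reaches goal (a) in $(3L+1)\lceil2H\Delta/\varepsilon^2\rceil$ rounds. Feeding its gradients to Nesterov's method [18] matches (b) and (c).

- **The factor $L$ needs both BN and non-i.i.d. data.** With group or layer normalization, a gradient costs one round under any heterogeneity. With identical local distributions, one client can train alone.

- **Longer messages do not help.** The model size is polylogarithmic in $B$, so $B$ may exceed any fixed polynomial in $d+m$. The bound thus covers control variates, running statistics and Hessians, with any number of local steps.

**Remark 1.** The frozen instances in (a) satisfy all four assumptions of [1] (Appendix B.1). Their gradient heterogeneity, called $V_i$ in [1], is zero: given the global statistics, every client computes exactly $\nabla F$. The whole difficulty comes from BN.

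**Remark 2.** With trainable $\gamma,\beta$, a protocol can choose the affine map applied by each channel and then recover the corresponding $\gamma,\beta$ in a single round. So it can evaluate $F$ at many points without layer-wise synchronization. Part (a) shows that this does not speed up training.

## 4 BN Layers as a Slow Lookup Table

We store a local description of the objective in a table and hide each entry behind a chain of $L$ pointers. The table is split between two clients, and each BN layer follows one pointer.

### 4.1 Lookup Families and Local Datasets

**Definition 1.** A *lookup family* consists of:

- finitely many closed *cells* $U_q$, $q\in Q$, in a Euclidean space;
- a coloring $j:Q\to[K]$ under which cells of the same color are disjoint;
- a finite alphabet $\Sigma$;
- $C^1$ functions $\phi_0$ and $\phi_q(\cdot\,;z)$ for $z\in\Sigma$, where $\phi_q(\cdot\,;z)$ vanishes outside $U_q$.

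Each table $O:Q\to\Sigma$ defines the function

$$F_O(u)=\phi_0(u)+\sum_{q}\phi_q(u;O(q)).$$

A *sharing* of $M\in\{0,1\}^n$ gives each of two parties $n$ blocks of $b$ bits. The blocks are uniformly random subject to the condition that, for each $t$, the two $t$-th blocks have inner product $M_t$ modulo 2. We use the following special case of [14, Theorem 5.1].

**Lemma 1 (lifting).** *There is an absolute constant $c_0\ge1$ such that the following holds for $n\ge2$ and $b\ge c_0\log n$. Consider a public-coin two-party protocol with $r$ alternating messages and $S\le n$ bits in total. There is a randomized algorithm that reads at most $c_0(S+1)$ bits of $M$, in $r$ adaptive steps, and outputs a transcript. For every $M$, this transcript is within total variation distance $0.01$ of the protocol's transcript on a sharing of $M$.*

Given $R$ and $B$, set

$$P=\lceil c_0(2RB+1)\rceil,\qquad A=\lceil\log_2\max\{|\Sigma|,100P\}\rceil,$$

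and regard $\Sigma$ as a set of $A$-bit words. For each cell $q$, let $z_1(q)=0$ and $z_{L+1}(q)=O(q)$, and draw $z_2(q),\dots,z_L(q)$ independently and uniformly from $\{0,1\}^A$. For $\ell\in[L]$ and $z\in\{0,1\}^A$, define

$$M(\ell,q,z)=\begin{cases}z_{\ell+1}(q)&\text{if } z=z_\ell(q),\\ 0&\text{otherwise.}\end{cases}$$

This array has $n=L|Q|2^AA$ bits. Draw a sharing of it with $b=\lceil c_0\log n\rceil$. Client $i\in\{1,2\}$ has one sample for each triple $(\ell,q,z)$. The sample contains $i$, the triple, and the client's $Ab$-bit share of $M(\ell,q,z)$. The total number of samples is $n_0=2L|Q|2^A$.

### 4.2 Forward Propagation Performs the Lookups

The only weights of the feature layers are $u$. The shortcut carries $u$, the sample, and all intermediate values. Each BN layer has one *lane* per color. A lane has $2Ab$ channels, indexed by $(i,r)\in\{1,2\}\times[Ab]$. Thus $m=4LKAb$.

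**Sending a value through the variance.** Each channel has two spatial positions. A sample $x$ *writes* $e(x)\in[0,1]$ by feeding these positions $\pm y$, where $y=\sqrt{1-\epsilon_0+3n_0e(x)}$. Then $\mu=0$ and $\sigma^2+\epsilon_0=1+3\sum_xe(x)$. From its two outputs $X_\pm$, every sample computes the same *gain*

$$a=\frac{X_+-X_-}{2y}=\frac{\gamma}{\sqrt{1+3\sum_x e(x)}}. \tag{2}$$

The shift $\beta$ cancels. A total of 0 gives the gain $\gamma$, and a total of 1 gives $\gamma/2$. Let $a^\ell_j$ be the vector of gains in lane $j$ of layer $\ell$.

**Decoding.** Fix smooth functions $\iota_0,\iota_1:\mathbb R\to[0,1]$ with disjoint supports, such that $\iota_1=1$ on $(-\infty,0.7]$ and $\iota_0=1$ on $[0.8,\infty)$. For a word $z$, put

$$E_z(a)=\sum_\pi\prod_{i,r}\iota_{\pi_{i,r}}(a_{i,r}).$$

The sum is over the patterns $\pi\in\{0,1\}^{2\times Ab}$ whose two rows have blockwise inner products $z$. For any $a$, at most one pattern has a nonzero product. Hence at most one $E_z(a)$ is nonzero.

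**Writing.** Choose smooth gates $\chi_{q,\ell}$ with values in $[0,1]$ that equal 1 on $U_q$. Gates of distinct cells of the same color are given disjoint supports. The sample of client $i$ with triple $(\ell,q,z)$ writes

$$e(x)=\chi_{q,\ell}(u)\,E_z\big(a^{\ell-1}_{j(q)}\big)\cdot(\text{bit } r\text{ of its share}) \tag{3}$$

to channel $(i,r)$ of lane $j(q)$ in layer $\ell$. It writes 0 to all other channels. For $\ell=1$ the middle factor means $\mathbf 1[z=0]$. For all parameter values, at most one sample writes a nonzero value to any given channel.

**Loss.** Let $\vartheta$ be the square of a smooth function, with $\vartheta=1$ on $[0.65,0.85]$ and $\vartheta=0$ outside $(0.6,0.9)$. Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi(0)=1$ and $\psi=0$ on $[1/2,\infty)$. Put $\Psi(a)=\psi(\sum_r\vartheta(a_r))$, and let $a_j$ collect the gains of lane $j$ in all layers. The loss of every sample is

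$$\phi_0(u)+\sum_q\Psi(a_{j(q)})\sum_{z\in\Sigma}E_z\big(a^L_{j(q)}\big)\,\phi_q(u;z). \tag{4}$$

The factor $\Psi$ switches a lane off before any of its bits becomes ambiguous. The network does not depend on $O$.

**Property 1.** *If every scale $\gamma$ lies in $[0.95,1.05]$, then (4) equals $F_O(u)$ for all $u$.*

*Proof:* Only cells containing $u$ contribute. Let $u\in U_q$ and $j=j(q)$. The gates of $q$ equal 1 at $u$, and all other gates of color $j$ vanish there.

Suppose $E_z(a_j^{\ell-1})=\mathbf 1[z=z_\ell(q)]$, as holds for $\ell=1$. By (3), lane $j$ of layer $\ell$ receives exactly the two shares of $z_{\ell+1}(q)$. By (2), a zero bit has gain in $[0.95,1.05]$ and a one bit has gain in $[0.475,0.525]$. Hence $E_z(a^\ell_j)=\mathbf 1[z=z_{\ell+1}(q)]$.

By induction, the last layer decodes $O(q)$. Also $\Psi(a_j)=1$. ∎

### 4.3 No Protocol Can Look Up Faster

**Property 2.** *Every $(R,B)$-protocol on these datasets can be simulated with at most $P$ queries to $O$, made in $\lfloor(R+1)/L\rfloor$ batches. For every $O$, the error in total variation is at most $0.02$.*

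*Proof:*

**Removing the server.** The server's replies and output are functions of the uploads and the shared random bits. Let the two clients speak alternately, with message $t$ containing the speaker's uploads for rounds $t-1$ and $t$, when these exist. This gives a two-party protocol with $R+1$ messages and $2RB\le n$ bits.

Apply Lemma 1 for each value of the shared bits. With error $0.01$, the output is reproduced by an algorithm that probes at most $P$ entries of $M$ in $R+1$ steps.

**Pointers cannot be guessed.** We define an *ideal run* of this algorithm. The pairs $(1,q)$ are always *open*. If $(\ell,q)$ is open and the entry $(\ell,q,z_\ell(q))$ is probed, then $(\ell+1,q)$ is open from the next step on. Probes to open pairs are answered correctly, and all other probes are answered with 0.

The ideal and real runs agree unless the ideal run probes some $(\ell,q,z_\ell(q))$ while $(\ell,q)$ is not open. Let $S_{\ell,q}$ be the set of words $z$ probed at $(\ell,q)$ while it is not open. These probes are chosen before any answer involves $z_\ell(q)$, so $S_{\ell,q}$ is independent of $z_\ell(q)$. The runs therefore differ with probability at most

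$$\sum_{\ell,q}2^{-A}\,\mathbb E|S_{\ell,q}|\le 2^{-A}P\le0.01 .$$

**Forming batches.** The simulator draws $z_2(q),\dots,z_L(q)$ itself and executes the ideal run. Whenever the probes of one of the steps $L,2L,\dots$ have been chosen, it sends one batch to $O$. The batch contains every new cell $q$ whose entry $(1,q,0)$ is among the probes chosen so far.

An answer at step $t$ involves $O(q)$ only if $(1,q,0)$ was probed by step $t-L+1$. Since $t-L+1\le L\lfloor t/L\rfloor$, the simulator already knows $O(q)$ at that time. ∎

## 5 Proposed FedCAN

Theorem 2 shows that smoothness of $F$ alone cannot remove the factor $L$. We now show that it can be removed when the statistics move slowly.

**Assumption 2.** There is a norm $\|\cdot\|_S$ on $\mathbb R^m$ with the following property. Let $w,w'$ lie in $\{F\le F(w_0)\}$, and let $s,s'$ lie within distance 1 of $s^*(w)$. Then $f$ and $h$ are defined at $(w,s)$, and

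$$\|(I-J(w,s))^{-1}(J(w,s')-J(w,s))\|_S\le\|s'-s\|_S, \tag{5}$$

$$\|s^*(w)-s^*(w')\|_S\le\rho\|w-w'\|,\qquad \|g(w,s)-\nabla F(w)\|\le\Gamma\|s-s^*(w)\|_S. \tag{6}$$

The left side of (5) is the induced operator norm. This condition fixes the unit in which statistics are measured, and $\rho$ is their speed in that unit. Any network with $C^2$ layers and loss, and a bounded sublevel set, satisfies the assumption for some $\rho$ and $\Gamma$: take a large multiple of the Euclidean norm. No similarity between clients is required.

A gradient step at accuracy $\varepsilon$ has length about $\varepsilon/H$. We therefore define

$$\kappa=\max\{1,\rho\varepsilon/H\}.$$

### 5.1 Overall Procedure

FedCAN (**fed**erated learning with **c**ontinuation-**a**ided **n**ormalization) synchronizes layer by layer only once. Afterwards, it replaces the forward synchronization by Newton steps on $s=h(w,s)$, which correct all layers together. It replaces the backward synchronization by a triangular solve at the server.

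Let $\delta=\varepsilon/(2\kappa H)$, so that $\rho\delta\le1/2$. Let $k$ be the least positive integer with $2\Gamma(\rho\delta)^{2^k}\le\varepsilon/4$.

> **Algorithm 1: FedCAN**
>
> Set $w=w_0$ and compute $s=s^*(w_0)$ in $L$ rounds. Then repeat:
>
> 1. **Forward correction ($k$ rounds).** In each round, clients upload $h_i$ and $\partial_sh_i$ at $(w,s)$. The server sets $s\leftarrow s+(I-J)^{-1}(h-s)$.
> 2. **Backward correction (one round).** Clients upload $\nabla_sf_i$ and $\partial_sh_i$. The server returns $\lambda$ from (1).
> 3. **Update (one round).** Clients upload $\nabla_wf_i+(\partial_wh_i)^\top\lambda$, and the server averages these into $g$. If $\|g\|\le3\varepsilon/4$, it outputs $w$. Otherwise it sets $w\leftarrow w-\delta g/\|g\|$.

### 5.2 Convergence Analysis

**Theorem 3.** *Under Assumptions 1 and 2, FedCAN outputs $w$ with $\|\nabla F(w)\|\le\varepsilon$ within*

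$$L+(k+2)\left(\frac{8\kappa H\Delta}{\varepsilon^2}+1\right)$$

*rounds, where $k\le\lceil\log_2\log_2(4+8\Gamma/\varepsilon)\rceil$. If $\varepsilon\le\min\{H/\rho,\ H^2/(2\Gamma\rho^2)\}$, then $\kappa=k=1$, and each step takes three rounds.*

*Proof:* The claims about $k$ and $\kappa$ follow from their definitions. Fix $w$, write $s^*=s^*(w)$, and let $e=\|s-s^*\|_S\le1$. Since $h(w,s^*)=s^*$, the result $s^+$ of a Newton step satisfies

$$s^+-s^*=\int_0^1(I-J(w,s))^{-1}\big[J(w,s^*+t(s-s^*))-J(w,s)\big](s-s^*)\,dt .$$

By (5), the new error is at most $e^2/2$.

We show by induction that each iteration starts with $F(w)\le F(w_0)$ and $e\le2\rho\delta\le1$. This is true initially. After the forward correction,

$$e\le2(\rho\delta)^{2^k}\le\rho\delta .$$

By (6) and the choice of $k$, we get $\|g-\nabla F(w)\|\le\varepsilon/4$. So the output is correct if the algorithm stops.

Otherwise $\langle\nabla F(w),g\rangle/\|g\|\ge\varepsilon/2$, and the update decreases $F$ by at least

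$$\delta\varepsilon/2-H\delta^2/2\ge\delta\varepsilon/4 .$$

The update moves $s^*$ by at most $\rho\delta$, which completes the induction. There are at most $4\Delta/(\delta\varepsilon)=8\kappa H\Delta/\varepsilon^2$ updates. ∎

**Remark 3.** FedCAN trades bandwidth and computation for rounds. A Jacobian costs up to $m$ backward passes and has at most $m^2/2$ nonzero entries. For ResNet-20, where $m=1376$ [1], this is about 3.5 times the model size.

### 5.3 Optimality

**Theorem 4.** *Let $L,B,\kappa\ge1$ and $\varepsilon\le c\sqrt{H\Delta}$. There is a network with $L$ BN layers and frozen $\gamma,\beta$, and a family of two-client datasets, satisfying Assumptions 1 and 2 with $\rho=\kappa H/\varepsilon$ and $\Gamma=0$, for which the following holds. Every $(R,B)$-protocol that finds an $\varepsilon$-stationary point with probability at least $2/3$ on each dataset has*

$$R\ge c\left(L+\min\{L,\kappa\}\,\frac{H\Delta}{\varepsilon^2}\right).$$

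*The size bounds of Theorem 2(a) apply.*

*Proof:* see Appendix C.

FedTAN attains this bound when $\kappa\ge L$. When $\kappa<L$, FedCAN attains it up to the factor $k+2$, which is constant if $\Gamma=O(\varepsilon)$.

## 6 Conclusion

On non-i.i.d. data, BN multiplies the worst-case number of communication rounds by the depth, whatever algorithm is used. When the speed of the statistics is bounded, the factor becomes $\min\{L,\kappa\}$, up to a doubly logarithmic term.

These are worst-case results for full-batch statistics. The hard networks use ordinary BN layers, but they have shortcuts and specially designed feature layers. The size of $\kappa$ in standard architectures is an empirical question that we have not examined.

## Appendix

## A Proof of Theorem 1

Let $a=\eta/\sqrt d$. Take $d+1$ cubic grids of side $a$, shifted by $\frac{ja}{d+1}(1,\dots,1)$ for $j=0,\dots,d$. Each coordinate of a point is closer than $a/(2(d+1))$ to the grid values of at most one shift. So for some shift, the point is at least that far from every face.

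Move all faces of each cube inward by $a/(4(d+1))$. The interiors of the resulting closed cubes still cover $\mathbb R^d$, and cubes from the same grid are disjoint. Let the cells be the cubes that meet the given ball, colored by their grid. Then $K=d+1$ and $\log|Q|=O(d\log(2+D_0\sqrt d/\eta))$.

Choose smooth functions $\xi_q$, supported in $U_q$, that sum to 1 on the ball. Fix $\phi_0\in\mathcal F$, let $\Sigma=\mathcal F$, and put

$$\phi_q(u;F')=\xi_q(u)\,\big(F'(u)-\phi_0(u)\big).$$

For $F\in\mathcal F$, let $O(q)$ be the first member of $\mathcal F$, in a fixed order, that agrees with $F$ on $U_q$. Then $F_O=F$, because $F-\phi_0$ vanishes outside the ball. One local query at the center of $U_q$ determines $O(q)$. Properties 1 and 2 give the two claims, and $m=4LKAb$ has the stated size. ∎

## B Proof of Theorem 2

In each case we choose a chain length $T\ge3$ and show that $R=LT-2$ rounds do not suffice. The simulation then has $T-1$ batches and at most $P$ queries. Since $P$ depends only on $R$ and $B$, the dimension may be chosen after $P$. The initial point has $u=0$, $\gamma=1$ and $\beta=0$.

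### B.1 The Non-convex Case

Let $\mathcal C\subset\{\pm k^{-1/2}\}^k$ consist of $100(P+1)$ unit vectors at mutual distance at least 1. A greedy choice achieves this with $k=\lceil8\ln|\mathcal C|\rceil$, because a Hamming ball of radius $k/4$ has measure at most $e^{-k/8}$. Fix two smooth functions:

- a radially nonincreasing bump $\zeta$, with a fixed profile, equal to 1 within radius $1/8$ and to 0 beyond radius $1/4$;
- a ramp $\theta:\mathbb R\to[0,6]$ with $0\le\theta'\le1$, $\theta'=1$ on $[-2,2]$, and $\theta'=0$ outside $[-3,3]$.

For $v\in\mathcal C^T$ and $y\in(\mathbb R^k)^T$, define

$$\Phi_v(y)=\tfrac12\|y\|^2-\theta(\langle v_1,y_1\rangle)-\sum_{t=1}^{T-1}\zeta(y_t-v_t)\,\theta(\langle v_{t+1},y_{t+1}\rangle).$$

For a large absolute constant $C_1$, put

$$H'=H/C_1,\qquad \tau=8\varepsilon/H',\qquad T=\Big\lfloor\frac{\Delta}{6H'\tau^2}\Big\rfloor=\Theta\Big(\frac{H\Delta}{\varepsilon^2}\Big),$$

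and let $F_v(u)=H'\tau^2\Phi_v(u/\tau)$.

These functions belong to a lookup family with $\Sigma=\mathcal C\cup\{\perp\}$, $\phi_0=H'\|u\|^2/2$ and $\phi_q(\cdot\,;\perp)=0$. There are two kinds of cells.

- The *root* is the whole space and has its own color. Its function is $\phi(u;z)=-H'\tau^2\theta(\langle z,u_1/\tau\rangle)$, and its table entry is $v_1$.
- For $t<T$ and $v'\in\mathcal C$, the cell $(t,v')$ is $\{\|u_t/\tau-v'\|\le1/4\}$ and has color $t$. Its function is $\phi(u;z)=-H'\tau^2\zeta(u_t/\tau-v')\,\theta(\langle z,u_{t+1}/\tau\rangle)$. Its entry is $v_{t+1}$ if $v'=v_t$, and $\perp$ otherwise.

The size bounds follow from $K=T$ and $|Q|=O(TP)$. We need three lemmas.

**Lemma 2.** *If $\|\nabla F_v(u)\|\le\varepsilon$, then $\|u_t/\tau-v_t\|\le1/8$ for all $t$.*

*Proof:* Let $y=u/\tau$, so that $\|\nabla\Phi_v(y)\|\le1/8$. Suppose that $t=1$ or that the claim holds for $t-1$. Then

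$$\nabla_{y_t}\Phi_v=y_t-\theta'(\langle v_t,y_t\rangle)\,v_t+\omega\,(y_t-v_t)$$

for some $\omega\ge0$, with $\omega=0$ if $\|y_t-v_t\|\ge1/4$. If $\|y_t\|>2$, this vector has norm greater than 1, which is impossible. So $\theta'=1$ and the vector equals $(1+\omega)(y_t-v_t)$. ∎

**Lemma 3.** *Let $v$ be uniform on $\mathcal C^T$. An algorithm making $P$ table queries in $T-1$ batches outputs $u$ with $\|u_T/\tau-v_T\|\le1/8$ with probability at most $0.01$.*

*Proof:* In batch $t$, answer all queries $(t',v')$ with $t'\ge t$ by $\perp$, and answer the others correctly. Then the queries of batch $t$ are independent of $v_t,\dots,v_T$, and the output is independent of $v_T$. Each query is answered wrongly with probability at most $1/|\mathcal C|$. The output is close to $v_T$ with probability at most $1/|\mathcal C|$. The total is at most $(P+1)/|\mathcal C|=0.01$. ∎

Let $W_j(u,\gamma_j)$ be the sum of the terms of color $j$ in (4), where $\gamma_j$ lists the scales of lane $j$.

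**Lemma 4.** *Near any point, $W_j$ is either zero or equal to $\Psi(\Omega\gamma_j)\,\phi_q(u;z)$, for a fixed cell $q$, a fixed symbol $z$, and a fixed diagonal matrix $\Omega$ with $\|\Omega\|\le1$. The gradient and Hessian of $\Psi$ are bounded by absolute constants.*

*Proof:* If $u$ lies in no cell of color $j$, then $W_j$ vanishes nearby. Otherwise it lies in exactly one such cell $U_q$. On $U_q$, the gains of the lane are a smooth function $a(\gamma_j)$ that does not involve $u$. Since $\phi_q$ vanishes off $U_q$, we may substitute $a(\gamma_j)$ for the gains throughout a neighborhood.

If $\sum_r\vartheta(a_r(\gamma_j))>1/2$, then $W_j$ vanishes nearby. Otherwise no gain lies in $[0.65,0.85]$. All values of $\iota_0$ and $\iota_1$ are then locally constant and equal to 0 or 1. The same holds for all $E_z$ and all written values. By (2), $a=\Omega\gamma_j$ locally.

Finally, $\vartheta'^2\le C\vartheta$ because $\vartheta$ is a square. Hence $\sum_r\vartheta'(a_r)^2\le C$ on the support of $\Psi$. The Hessian of $\sum_r\vartheta(a_r)$ is diagonal and bounded. The chain rule gives the last claim. ∎

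**Frozen scales.** By Property 1, the objective is $F_v$. Each $W_j$ lies in $[-6H'\tau^2,0]$, has Hessian of norm $O(H')$, and involves at most two consecutive blocks of $u$. Splitting the colors by parity gives two sums of terms in disjoint variables. So Assumption 1 holds for large $C_1$. By Property 2 and Lemmas 2 and 3, a protocol with $LT-2$ rounds succeeds with probability at most $0.03$ on a random instance.

**Trainable scales.** For each channel, with gain $a$, add the following term to the loss of sample $x$:

$$\frac{H'}2\Big\{(a-1)^2+n_0\Big[\big(a\sqrt{1+3e(x)}-1\big)^2-(a-1)^2\Big]\Big\}.$$

At most one sample has $e(x)\ne0$. By (2), the average of this term over $\mathcal D$ is therefore exactly $H'(\gamma-1)^2/2$. The objective does not depend on $\beta$ and equals

$$F(u,\gamma)=\frac{H'}2\|u\|^2+\sum_jW_j(u,\gamma_j)+\frac{H'}2\|\gamma-\mathbf 1\|^2 .$$

Since $\varepsilon\le cH$, we may assume that $\tau$ is below any fixed constant. Lemma 4 gives $\|\nabla^2W_j\|=O(H')$ and $\|\nabla_\gamma W_j\|=O(H'\tau^2)$. Assumption 1 follows as before, now jointly in all parameters.

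At an $\varepsilon$-stationary point, every scale satisfies

$$|\gamma-1|\le\tau/8+O(\tau^2)\le0.05 .$$

For such scales, Property 1 gives $\nabla_uF=\nabla F_v(u)$. The datasets have not changed, so Property 2 and Lemmas 2 and 3 apply again. This proves (a). ∎

**Proof of Remark 1.** Consider the frozen network. Under local statistics, the factor 3 in (2) becomes 6 and the sum runs over one client. The proof of Lemma 4 is unchanged. So the local objectives are $H$-smooth, and their gradients differ from $H'u$ by a bounded amount.

Next, suppose a client normalizes with any $s$ satisfying $\|s-s^*(u)\|_\infty<0.06$. In each lane whose cell contains $u$, the gains lie in $[0.97,1.04]$ for zero bits and in $[0.49,0.51]$ for one bits. Hence

$$f_i(u,s)=F_v(u)\qquad\text{whenever }\|s-s^*(u)\|_\infty<0.06. \tag{7}$$

Thus $\lambda=0$, and each client's gradient under the global statistics is $\nabla F_v$. ∎

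### B.2 The Convex and Strongly Convex Cases

**The family.** Draw $v_1,\dots,v_T$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. For $u\in(\mathbb R^k)^T$, let $x_t(u)=\langle v_t,u_t\rangle$. With the convention $x_0=1$, define

$$\Phi_\alpha(x)=\frac12\sum_{t=0}^{T-1}\big(|x_t-x_{t+1}|-4\alpha\big)_+^2,\qquad \Pi(u)=4\|u\|^2-5T .$$

The function $\Phi_\alpha$ is convex and 4-smooth, and $0\le\Phi_\alpha(x)\le1+2\|x\|^2$. The function

$$\operatorname{smax}(a,a')=\max\{a,a'\}+\frac{(T-|a-a'|)_+^2}{4T}$$

is $C^1$, convex, and nondecreasing in each argument. For $\omega\in[0,1]$, put

$$F_v(u)=\operatorname{smax}\big(\Phi_\alpha(x(u)),\Pi(u)\big)+\frac\omega2\|u\|^2 .$$

The smoothed maximum equals $\Phi_\alpha$ when $\|u\|\le\sqrt T$, and equals $\Pi$ when $\|u\|\ge2\sqrt T$. In particular, the $F_v$ coincide outside a ball. For $\|u\|\le 2\sqrt T$, the gradients of the two arguments differ by at most $25\sqrt T$. So $F_v$ is $\omega$-strongly convex, with smoothness constant at most $8+625/2+1\le322$. Also $F_v\ge0$ and $F_v(0)\le1/2$.

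**The last coordinate is needed.** Let $\Theta(x)=\Phi_0(x)+\frac\omega2\|x\|^2$. Its minimizer is

$$x_t^*=\frac{\cosh(a(T+\frac12-t))}{\cosh(a(T+\frac12))},\qquad\text{where } a\ge 0,\quad 2\cosh a=2+\omega .$$

Since $x^*\in[0,1]^T$, the point with blocks $x_t^*v_t$ shows that $\min F_v\le\Theta(x^*)$. Since $a\le\sqrt\omega$, we have $x_T^*\ge e^{-\sqrt\omega T}$. Define

$$\Lambda=\frac1{2T}\quad\text{if }\omega=0,\qquad \Lambda=\frac\omega2e^{-2\sqrt\omega T}\quad\text{if }\omega>0 .$$

Every $x$ with $x_T=0$ satisfies $\Theta(x)\ge\Theta(x^*)+\Lambda$. This follows from Cauchy–Schwarz when $\omega=0$, and from strong convexity otherwise.

Set $\alpha=\Lambda/(62T)$. Suppose $\|x\|\le3\sqrt T$ and $|x_T|\le\alpha$. Then $\Phi_0(x)-\Phi_\alpha(x)\le28\alpha T$, and setting $x_T$ to zero increases $\Theta$ by at most $3\alpha T$. Also, $F_v(u)\ge31T$ when $\|u\|>3\sqrt T$. Therefore

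$$F_v(u)-\min F_v\ge\Lambda/2\qquad\text{if } |x_T(u)|\le\alpha\ \text{ or }\ \|u\|>3\sqrt T. \tag{8}$$

**Each batch reveals one vector.** Apply Theorem 1 with $\eta=\alpha$. Answer batch $t$ using the function obtained by deleting the summands of $\Phi_\alpha$ with index at least $t$. This function depends only on $v_1,\dots,v_t$. So the queries of batch $t$ are independent of $v_t,\dots,v_T$. Treat the output as a query in batch $T$.

A query $y$ with $\|y\|>3\sqrt T$ is always answered correctly. Any other query in batch $t$ is answered correctly if $|x_{t'}(y)|\le\alpha$ for all $t'\ge t$, because the deleted summands then vanish on the ball of radius $\alpha$ around $y$. By Hoeffding's inequality, one of these conditions fails with probability at most

$$2(P+1)\,T\exp\big(-k\alpha^2/(18T)\big).$$

This is at most $0.01$ for a suitable $k=O(T\alpha^{-2}\log(PT))$. By (8), the protocol's error is at least $\Lambda/2$ with probability at least $0.97$. The argument is unchanged if we rescale the argument and the value of $F_v$.

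**Case (b).** Take $\omega=0$ and the objective $\frac{HD^2}{322T}F_v(\sqrt T\,u/D)$. It is $H$-smooth and has a minimizer of norm $D$. The error is at least $HD^2/(1288T^2)$. This exceeds $\varepsilon$ for $T=\lfloor\sqrt{HD^2/(2000\varepsilon)}\rfloor$.

**Case (c).** Take $\omega=322\nu/H$ and the objective $2\Delta F_v\big(u\sqrt{H/(644\Delta)}\big)$. It is $\nu$-strongly convex and satisfies Assumption 1. For $T=\lfloor\ln(\Delta/\varepsilon)/(4\sqrt\omega)\rfloor$, the error is at least

$$\Delta\Lambda\ge161\,(\nu/H)\sqrt{\varepsilon\Delta}>\varepsilon .$$

This proves (b) and (c). ∎

## C Proof of Theorem 4

Let $L'=\min\{L,\lfloor\kappa\rfloor\}$. Use the frozen construction of Appendix B.1 with $L'$ layers, and add $L-L'$ unused BN layers with constant inputs. This instance requires at least $L'T-1$ rounds. It remains to choose the gates so that Assumption 2 holds.

The gates of the root are identically 1. For $0\le\ell\le L'$, put

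$$r_\ell=\frac14+\frac{L'-\ell}{12L'} .$$

For a cell $q=(t,v')$, let $\chi_{q,\ell}$ equal 1 when $\|u_t/\tau-v'\|\le r_\ell$, and 0 when this distance is at least $r_{\ell-1}$. These gates can be taken $O(L'/\tau)$-Lipschitz. Since $r_0=1/3$, gates of distinct cells of one color have disjoint supports.

The gates are nested: wherever $\chi_{q,\ell}\neq0$, all earlier gates of $q$ equal 1. The induction in Property 1 therefore shows that the pointer $z_\ell(q)$ is decoded correctly there. So all means in $s^*(u)$ are zero, and each second moment in lane $j$ of layer $\ell$ has the form

$$1-\epsilon_0+3\sum_{q:\,j(q)=j}\chi_{q,\ell}(u)\,\pi_q,$$

with bits $\pi_q$ that do not depend on $u$.

Take $\|\cdot\|_S=20\|\cdot\|_\infty$. In this norm, $s^*$ has Lipschitz constant $O(L'/\tau)=O(L'H/(C_1\varepsilon))$. This is at most $\kappa H/\varepsilon$ for large $C_1$.

Now let $\|s-s^*(u)\|_\infty<0.06$. Wherever $\chi_{q,\ell}(u)\ne0$, the gains of the preceding layer lie in the two intervals used for (7). So the written values (3) are the same as under $s^*(u)$. Hence $h(u,s)=s^*(u)$ and $J=0$ on this open set, which proves (5). By (7), $g(u,s)=\nabla F_v(u)$ on the same set, so $\Gamma=0$.

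For the additive term, suppose $L\ge3$ and use the construction with $T=1$ and all $L$ layers. Only the root cell is present, so the statistics are constant and both assumptions hold. Lemmas 2 and 3 and Property 2 show that at least $L-1$ rounds are needed. The harder of the two instances gives the theorem. ∎
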